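# A Few Demonstrations Remove the √d Price of Misspecification in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the misspecified linear contextual bandit (MLCB) problem, in which the mean rewards of $K$ arms lie within $\varepsilon$ of a linear function of $d$-dimensional features. When there are many arms, a learner that sees only rewards loses about $\varepsilon\sqrt d$ per round in the worst case. We determine how this loss falls when the learner may, after at most $Q$ of the $T$ rounds, ask an adviser for a list of at most $m$ arms that it recommends for that round. For bounded instances fixed in advance and independent sub-Gaussian noise, we give a polynomial-time algorithm whose regret is, with high probability,

$$\tilde O\Big(\sqrt{dT\log K}+\min\big\{\varepsilon\sqrt d\,T,\;\; G+\varepsilon\sqrt{m+d/Q}\;T\big\}\Big).$$

Here $G$ is the total suboptimality of the best listed arms. The algorithm knows neither $\varepsilon$ nor $G$. Thus $d$ demonstrations of an optimal arm reduce the factor $\sqrt d$ to a polylogarithm, and bad advice costs only logarithmic factors. For $T=\tilde\Omega(d^3)$, the factor $\sqrt{\min\{d,m+d/Q\}}$ is optimal up to logarithms among guarantees with this first term. We also give an analogous upper bound for reinforcement learning with a simulator, known $\varepsilon$, and approximately linear action values for all policies.

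## 1 INTRODUCTION

In a linear contextual bandit, a learner is shown $K$ feature vectors in $\mathbb R^d$ in each of $T$ rounds, plays one, and receives a noisy reward with a linear mean. Its regret is the expected reward lost by not playing the best arms. The model is useful because regret $\tilde O(\sqrt{dT\log K})$ is attainable even when the arms are numerous and never repeat (Auer, 2002; Chu et al., 2011).

The MLCB problem allows the linear model to be wrong by at most $\varepsilon$. Takemura et al. (2021) obtained regret $\tilde O(\sqrt{dT\log K}+\varepsilon\sqrt d\,T)$ without knowing $\varepsilon$. We call the coefficient of $\varepsilon T$ the *amplification*. A learner that knew the linear model would have amplification at most 2. A learner that must find it from rewards cannot avoid amplification close to $\sqrt d$ when there are many arms (Du et al., 2020; Lattimore et al., 2020).

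This is a serious limitation. With ten thousand features, a model accurate to one percent yields no guarantee at all. The hard instances hide one good arm among many, which suggests asking someone to point it out. But with changing arms, an answer concerns a round that may never recur. It is therefore unclear whether a number of answers independent of $T$ and $\varepsilon$ can help.

**Table 1: Regret bounds for the MLCB problem.** In the last three rows, each list has at most $m$ arms and contains an optimal one.

| Feedback besides rewards | Regret | Reference |
|---|---|---|
| None | $\tilde O(\sqrt{dT\log K}+\varepsilon\sqrt d\,T)$ | Takemura et al. (2021) |
| None | $\Omega(\varepsilon\sqrt{d/\log K}\,\min\{K,T\})$ | Lattimore et al. (2020) |
| A list before every round, known $\varepsilon$ | $\tilde O(\sqrt{dmT}+\varepsilon\sqrt m\,T)$ | Foster and Rakhlin (2020), run on the lists |
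| $Q$ lists in hindsight | $\tilde O(\sqrt{dT\log K}+\varepsilon\sqrt{\min\{d,m+d/Q\}}\,T)$ | **Theorem 1** |
| $Q$ lists in hindsight | Matching amplification, given the same first term and $T=\tilde\Omega(d^3)$ | **Theorem 3** |

Our contribution is the trade-off between advice and amplification shown in Table 1. The list size $m$ and the ratio $d/Q$ add, so an adviser that can only narrow the choice to a few arms need not be consulted more often than a perfect one. The adviser also need not be trusted: whatever the lists contain, we retain the bound of Takemura et al. (2021) up to logarithms. Moreover, for $K$ polynomial in $T$, no side information of the same length in bits beats demonstrations of optimal arms by more than logarithmic factors in the worst case (Theorem 2).

Our starting point is Lemma 2 of Takemura et al. (2021). Its proof writes the bias of an estimate as the inner product of an unknown vector of past approximation errors and a known vector of least-squares weights. The Cauchy–Schwarz inequality then gives $\tilde O(\varepsilon\sqrt d)$. We instead treat the weights as new features and the error vector as the unknown parameter of a second online problem. Unlike the least-squares geometry, this parameter stays fixed as data arrive.

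We use two techniques in this space. The first selects exploratory arms so that the bias on listed arms is small, including in rounds whose lists are never seen. The second corrects past rewards so that the learner does as well as the best-looking listed arm. Both preserve the independence on which the $\sqrt{dT\log K}$ term relies.

## 2 RELATED WORK

Foster et al. (2020) also adapt to unknown $\varepsilon$, and Vial et al. (2022) extend the stage-based method to linear Markov decision processes. Both pay $\sqrt d$ for general action sets. Smaller amplification is known with few arms (Foster and Rakhlin, 2020), sparse parameters (Dong and Yang, 2023), coverage assumptions (Amortila et al., 2024), or structured kernels (Maran and Szepesvári, 2026). We allow arbitrary features and add a small amount of feedback instead.

Hao et al. (2023) and Cutkosky et al. (2022) use demonstrations or hints to lower the statistical cost of linear bandits. Closest in spirit, Amortila et al. (2022) show that $\tilde O(d)$ expert queries make reinforcement learning with resets tractable when the optimal value function is linear. Their concern is a weak realizability assumption, whereas ours is the amplification of approximation error.

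Several of our tools are known.

- Gradient steps along the difference between a demonstrated and a chosen feature vector appear in Ratliff et al. (2006), Shivaswamy and Joachims (2012), and Bärmann et al. (2017).
- Querying at random times is standard in label-efficient prediction (Cesa-Bianchi et al., 2005).
- Our exploration uses matrix exponential weights (Tsuda et al., 2005). Allen-Zhu et al. (2017) applied matrix regret minimization to experimental design.
- Our outer procedure follows the subsampled races of Lykouris et al. (2018) and Wei et al. (2022).
- Our lower bounds use direct sums of the nearly orthogonal instances of Du et al. (2020) and Lattimore et al. (2020).

## 3 PROBLEM SETTING

Write $[K]=\{1,\dots,K\}$, with $K,T\ge2$. In round $t\in[T]$, the learner sees $x_t(1),\dots,x_t(K)\in\mathbb R^d$, plays $i_t$, and receives $r_t=\mu_t(i_t)+\eta_t(i_t)$. It may then make a *query*, which reveals a list $L_t\subseteq[K]$ with $1\le|L_t|\le m$. A query reveals no rewards. At most $Q\ge1$ queries are allowed.

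**Assumption 1 (oblivious instance).** The features, means, and lists are fixed before the first round. The vectors $\eta_t\in\mathbb R^K$ are independent across rounds, and $\mathbb E\exp(\lambda\eta_t(i))\le\exp(\lambda^2/2)$ for all $t$, $i$, and $\lambda\in\mathbb R$.

**Assumption 2 (approximate linearity).** There are $\theta\in\mathbb R^d$ and $\varepsilon\ge0$ such that

$$\mu_t(i)=\theta^\top x_t(i)+\varepsilon_t(i),\qquad|\varepsilon_t(i)|\le\varepsilon .$$

Moreover, $\|\theta\|_2\le1$, $\|x_t(i)\|_2\le1$, and $|\mu_t(i)|\le1$.

With $\mu_t^*=\max_i\mu_t(i)$, the regret and the *shortfall* of the lists are

$$R(T)=\sum_{t\in[T]}\big(\mu_t^*-\mu_t(i_t)\big),\qquad G=\sum_{t\in[T]}\Big(\mu_t^*-\max_{i\in L_t}\mu_t(i)\Big).$$

The learner is given $T$, $m$, $Q$, and a confidence level $\delta\in(0,1)$. We set

$$\ell=8\log(2T/\delta),\qquad\beta=1+\sqrt{2(\ell+\log(2K))}.$$

The notation $O(\cdot)$ hides universal constants, and $\tilde O(\cdot)$ also hides powers of $\ell$. We write $\|x\|_V=\sqrt{x^\top Vx}$. Ties and free choices are resolved by the smallest index.

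## 4 PROPOSED ALGORITHM

The algorithm has two parts. A base procedure (Algorithm 1) runs for at most $n$ rounds, makes about $k$ queries, and uses a guess $\bar\varepsilon$ of $\varepsilon$. An outer procedure (Algorithm 2) races copies of it, which removes the guess and guards against bad lists.

### 4.1 Base Procedure

Let $24d\le n\le T$. Define $S=\lfloor\log_4(n/(2d))\rfloor$, $q=k/n$, and, for $s\in[S]$,

$$\gamma_s=2^{-s},\qquad p_s=d4^s/n,\qquad N_s=d\ell4^s,\qquad D_s=\bar\varepsilon\sqrt{N_s}.$$

As in SupLinUCB (Chu et al., 2011), stage $s$ owns a set $\Psi_s$ of past rounds. It also keeps a correction $v_s\in\mathbb R^n$ and a symmetric matrix $Y_s\in\mathbb R^{n\times n}$. An added subscript $t$ denotes the value at the start of round $t$. Let

$$V_{t,s}=I+\sum_{\tau\in\Psi_{t,s}}x_\tau(i_\tau)x_\tau(i_\tau)^\top .$$

The *weight vector* $\phi_{t,s}(i)\in\mathbb R^n$ has $\tau$-th coordinate $x_\tau(i_\tau)^\top V_{t,s}^{-1}x_t(i)$ if $\tau\in\Psi_{t,s}$, and zero otherwise. The ridge estimate and the corrected estimate are

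$$\hat r_{t,s}(i)=\sum_{\tau\in\Psi_{t,s}}r_\tau\,\phi_{t,s}(i)_\tau,\qquad\tilde r_{t,s}(i)=\hat r_{t,s}(i)-\langle v_{t,s},\phi_{t,s}(i)\rangle .$$

**Algorithm 1: Base$(n,k,\bar\varepsilon)$.** Initially $\Psi_s=\emptyset$, $v_s=0$, and $Y_s=0$. Round $t$ proceeds as follows.

*Proposal*

1. Set $I_{t,1}=[K]$. For $s=1,\dots,S$, execute lines 2–4.
2. If some $i\in I_{t,s}$ has $\|x_t(i)\|_{V_{t,s}^{-1}}>\gamma_s$, set $i_t=i$ and $s_t=s$, and end the proposal.
3. Let $\pi_{t,s}$ maximize $\phi_{t,s}(i)^\top\exp(Y_{t,s})\phi_{t,s}(i)$ over $I_{t,s}$. With probability $p_s$, set $i_t=\pi_{t,s}$ and $s_t=s$, and end the proposal. We call this a *probe*.
4. Let $\hat\imath_{t,s}$ maximize $\tilde r_{t,s}$ over $I_{t,s}$, and set
$$I_{t,s+1}=\{i\in I_{t,s}:\tilde r_{t,s}(i)\ge\tilde r_{t,s}(\hat\imath_{t,s})-6\beta\gamma_s\}.$$
5. If all stages were passed, set $i_t=\hat\imath_{t,S}$ and $s_t=S+1$.

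*Update*

6. Play $i_t$ and observe $r_t$. Draw $\xi_t\sim\mathrm{Bernoulli}(q)$, and query $L_t$ if $\xi_t=1$.
7. For each $s<s_t$, add $\xi_tM_{t,s}-6mq\,u_{t,s}u_{t,s}^\top$ to $Y_s$, where $u_{t,s}=\phi_{t,s}(\pi_{t,s})/\gamma_s$.
8. If $\xi_t=1$, then for each $s<s_t$, replace $v_s$ by the Euclidean projection of $v_s-\frac{D_s}{\gamma_s\sqrt k}g_{t,s}$ onto $\{v:\|v\|_2\le D_s\}$.
9. If $s_t\le S$, add $t$ to $\Psi_{s_t}$.

To define $g_{t,s}$ and $M_{t,s}$, we pass the list through the stages. Put $L_{t,1}=L_t$. For $s=1,\dots,s_t-1$, let

$$L'_{t,s}=\Big\{i\in L_{t,s}:\hat r_{t,s}(i)\ge\max_{i'\in L_{t,s}}\hat r_{t,s}(i')-2\beta\gamma_s\Big\},$$

and use the first of the following cases that applies.

- **(a)** If $s=s_t-1$, pick $h\in L'_{t,s}$. Set $L_{t,s+1}=\{i_t\}$ and $g_{t,s}=\phi_{t,s}(h)-\phi_{t,s}(i_t)$.
- **(b)** If $L'_{t,s}\subseteq I_{t,s+1}$, set $L_{t,s+1}=L'_{t,s}$ and $g_{t,s}=0$.
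- **(c)** Otherwise, pick $h\in L'_{t,s}\setminus I_{t,s+1}$. Set $L_{t,s+1}=\{\hat\imath_{t,s}\}$ and $g_{t,s}=\phi_{t,s}(h)-\phi_{t,s}(\hat\imath_{t,s})$.

In all cases $L_{t,s}\subseteq I_{t,s}$ and $1\le|L_{t,s}|\le m$. Finally, let

$$C_{t,s}=\gamma_s^{-2}\sum_{i\in L_{t,s}}\phi_{t,s}(i)\phi_{t,s}(i)^\top,\qquad M_{t,s}=I-(I+C_{t,s})^{-1}.$$

These objects are defined in every round and do not depend on $\xi_t$. The algorithm computes them only when $\xi_t=1$.

Note that listed arms are compared by the *uncorrected* estimates, which the probes make accurate on them. The corrections carry the outcome of this comparison over to the full set of arms.

### 4.2 Outer Procedure

If $T<48d\ell$, every policy has regret $\tilde O(\sqrt{dT})$, so assume otherwise. Let $J$ be the largest integer with $2^{-J}T\ge24d\ell$, and let $k=\min\{Q/(3J),\,d/m\}$. For $j\in[J]$, define

$$\rho_j=2^{-j-2},\quad n_j=\lceil2^{-j}T\rceil,\quad\bar\varepsilon_j=\frac\beta\ell\sqrt{\frac k{n_j}},\quad\Lambda_j=\ell\beta T\sqrt{\frac d{n_j}},\quad R_j=C_0\Lambda_j,$$

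where $C_0\ge17$ is a sufficiently large universal constant.

Level $j$ has a *plain* candidate, Base$(n_j,0,0)$. If $k\ge\ell$, it also has an *advised* candidate, Base$(n_j,k,\bar\varepsilon_j)$. We write $\rho_c,n_c,R_c$ for the parameters of the level of candidate $c$.

**Algorithm 2.** Initially all candidates are active and have score $U_c=0$. Round $t$ proceeds as follows.

1. Each active candidate $c$ computes a proposal $i_{t,c}$ with fresh coins.
2. Draw $c_t$, equal to each candidate $c$ with probability $\rho_c$ and to "none" otherwise.
3. If $c_t$ is an active candidate, play its proposal, run its update, and add $r_t/\rho_{c_t}$ to its score. Otherwise, play the proposal of an active candidate with the smallest $R_c$, and update nothing.
4. Deactivate each $c$ for which some active $c'$ has $U_{c'}-R_{c'}>U_c+2R_c$.

A candidate counts only the rounds in which it is updated, and updates beyond its first $n_c$ are skipped. Queries beyond the budget $Q$ are also skipped. We show that neither limit is exceeded with high probability. The maximizer of $U_c-R_c$ is never deactivated, so an active candidate always exists.

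## 5 REGRET ANALYSIS

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 2 makes at most $Q$ queries and, with probability at least $1-\delta$,

$$R(T)=O\Big(\ell^2\beta\sqrt{dT}+\min\Big\{\ell^{5/2}\varepsilon\sqrt d\,T,\;\;\ell G+\ell^{7/2}\varepsilon\sqrt{m+d/Q}\;T\Big\}\Big).$$

The algorithm uses $\mathrm{poly}(d,K,T)$ products, inverses, and exponentials of matrices of order at most $T$. The main part of the proof is the following guarantee for the base procedure.

**Proposition 1.** Run Algorithm 1 on an instance that satisfies Assumptions 1 and 2 and has at most $n$ rounds and shortfall $G'$. Each of the following holds with probability at least $1-2T^2e^{-\ell}$.

1. If $k=0$, the regret is $O(\ell\beta\sqrt{dn}+\varepsilon\ell^{3/2}\sqrt d\,n)$.
2. If $\ell\le k\le d/m$, at most $3k$ queries are made. If also $\varepsilon\le\bar\varepsilon$, the regret is at most $G'+O(\ell\beta\sqrt{dn}+\bar\varepsilon\ell^2\sqrt{d/k}\,n)$.

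We split this regret into the usual cost of the stages, the bias on listed arms, and the error of the corrections. Sections 5.1–5.4 bound these terms, and Section 5.5 analyzes the race. We freely use $\ell\ge8$ and $S,J\le\ell$.

### 5.1 Preliminary Bounds

**Lemma 1.** Each inequality below holds for all partial sums simultaneously with probability at least $1-e^{-\ell}$.

(i) If $X_t\in[0,B]$ is adapted and $\bar X_t$ is its conditional mean given the past, then $\sum X_t\le2\sum\bar X_t+B\ell$ and $\sum\bar X_t\le2\sum X_t+2B\ell$.

(ii) Suppose that, for $t\le n$, a fresh coin $\xi_t\sim\mathrm{Bernoulli}(q)$ is drawn after $Z_t\in[-B,B]$ is determined. If $qn\ge\ell$, then $\sum(q-\xi_t)Z_t\le2B\sqrt{qn\ell}$.

*Proof.* By convexity, the conditional means of $e^{X_t/B}$ and $e^{-X_t/B}$ are at most $e^{2\bar X_t/B}$ and $e^{-\bar X_t/(2B)}$, respectively. Since $e^y\le1+y+y^2$ for $y\le1$, the conditional mean of $e^{\lambda(q-\xi_t)Z_t/B}$ is at most $e^{\lambda^2q}$ for $\lambda=\sqrt{\ell/(qn)}$. Apply Ville's inequality to the three resulting supermartingales. □

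**Lemma 2.** With probability at least $1-(S+1)e^{-\ell}$, we have $|\Psi_s|\le N_s$ for all $s$ throughout the run, and at most $2k+\ell$ queries are made.

*Proof.* The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) gives

$$\sum_{\tau\in\Psi_s}\|x_\tau(i_\tau)\|^2_{V_{\tau,s}^{-1}}\le2d\log(1+n/d)\le d\ell/4.$$

Hence line 2 adds at most $N_s/4$ rounds to $\Psi_s$. By Lemma 1(i), stage $s$ makes at most $2p_sn+\ell\le N_s/2$ probes. The same lemma bounds the number of queries. □

Define $e_s\in\mathbb R^n$ by $(e_s)_\tau=\varepsilon_\tau(i_\tau)$ if $\tau$ belongs to the final set $\Psi_s$, and zero otherwise. This vector depends on the whole run. However, $\langle e_s,\phi_{t,s}(i)\rangle$ involves only coordinates before $t$, so it is determined at the start of round $t$.

Say that $(t,s)$ is *narrow* if round $t$ reaches line 3 of stage $s$. This includes all $s<s_t$. For narrow $(t,s)$ and $i\in I_{t,s}$,

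$$\|\phi_{t,s}(i)\|_2^2=x_t(i)^\top V_{t,s}^{-1}(V_{t,s}-I)V_{t,s}^{-1}x_t(i)\le\gamma_s^2. \tag{1}$$

On the event of Lemma 2, we therefore have

$$\|e_s\|_2\le\varepsilon\sqrt{N_s},\qquad|\langle e_s,\phi_{t,s}(i)\rangle|\le\varepsilon\sqrt{d\ell}. \tag{2}$$

Whenever we apply Lemma 1 using (2), we multiply the $t$-th term by the predictable indicator of $|\Psi_{t,s}|\le N_s$. The required bound then holds surely, and nothing changes on the event of Lemma 2.

**Lemma 3.** With probability at least $1-nSe^{-\ell}$, for all narrow $(t,s)$ and all $i\in I_{t,s}$,

$$\big|\hat r_{t,s}(i)-\theta^\top x_t(i)-\langle e_s,\phi_{t,s}(i)\rangle\big|\le\beta\gamma_s. \tag{3}$$

*Proof.* Take independent copies $\eta_{t,1},\dots,\eta_{t,S+1}$ of each $\eta_t$, and let round $t$ use $\eta_{t,s_t}$. This preserves the law of the run, because $(s_t,i_t)$ is chosen before the noise of round $t$ is seen.

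Fix $s$, and let $\mathcal G_s$ be generated by all coins and all copies $\eta_{t,s'}$ with $s'<s$. We claim that, at every time, the following are $\mathcal G_s$-measurable:

- the full states of stages $1,\dots,s-1$;
- the set $\Psi_s$, the arms played in its rounds, and the matrix $Y_s$.

Assume this at the start of round $t$. These objects suffice to execute the earlier stages and lines 2–3 of stage $s$. They thus determine $\min\{s_t,s+1\}$, the set $I_{t,s}$ if it is reached, and $i_t$ if $s_t\le s$.

For a stage $s'<s$, case (a) asks only whether $s_t=s'+1\le s$, and uses $i_t$ only in that event. Any reward added to stage $s'$ uses copy $s'$. So the updates of earlier stages are measurable. If $s<s_t$, the update of $Y_s$ uses only $L_{t,s}$, $\pi_{t,s}$, and $\phi_{t,s}$, none of which involves rewards of stage $s$ or later. This proves the claim by induction.

The expression inside the absolute value in (3) equals

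$$-\theta^\top V_{t,s}^{-1}x_t(i)+\sum_{\tau\in\Psi_{t,s}}\phi_{t,s}(i)_\tau\,\eta_{\tau,s}(i_\tau).$$

The first term has absolute value at most $\gamma_s$. Given $\mathcal G_s$, the second is a fixed linear combination of independent sub-Gaussian variables. By (1), its absolute value exceeds $(\beta-1)\gamma_s$ with probability at most $e^{-\ell}/K$. A union bound finishes the proof. □

### 5.2 Decomposition and Bound of $R^{stage}$

From now on we work on the events of Lemmas 2 and 3. Define

$$F_{t,s}=\max_{i\in L_{t,s}}\theta^\top x_t(i)\quad(s\le s_t),$$

and, for $s<s_t$,

$$b_{t,s}=\max_{i\in L_{t,s}}|\langle e_s,\phi_{t,s}(i)\rangle|,\qquad Z_{t,s}=\langle v_{t,s}-e_s,\,g_{t,s}\rangle.$$

Set $b_{t,s}=Z_{t,s}=0$ for $s\ge s_t$. The next lemma shows that the confidence width is paid only at the last stage that a round passes.

**Lemma 4.** For $s<s_t$,

$$F_{t,s}-F_{t,s+1}\le2b_{t,s}+Z_{t,s}+12\beta\gamma_s\mathbf 1\{s=s_t-1\}.$$

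*Proof.* Drop the subscripts and write $f(i)=\theta^\top x_t(i)$. Let $z$ maximize $f$ over $L_{t,s}$. By (3), $|\hat r-f|\le\beta\gamma+b$ on $L_{t,s}$. Hence

$$f(z)-f(h)\le4\beta\gamma+2b\qquad\text{for all }h\in L'_{t,s}. \tag{4}$$

Also by (3), all $h,i\in I_{t,s}$ satisfy

$$f(h)-f(i)\le\tilde r(h)-\tilde r(i)+\langle v-e,\phi(h)-\phi(i)\rangle+2\beta\gamma. \tag{5}$$

In case (a), $i_t\in I_{t,s+1}$ gives $\tilde r(h)-\tilde r(i_t)\le6\beta\gamma$. In case (c), $\tilde r(h)-\tilde r(\hat\imath)<-6\beta\gamma$. Adding (4) and (5) proves both cases.

In case (b), there is no loss if $z\in L'_{t,s}$. Otherwise, the maximizer $z'$ of $\hat r$ on $L_{t,s}$ belongs to $L_{t,s+1}$ and satisfies $\hat r(z)<\hat r(z')-2\beta\gamma$. This gives $f(z)-f(z')\le2b$. □

If $s_t\ge2$, then $L_{t,s_t}=\{i_t\}$, so Lemma 4 telescopes. A round with $s_t=1$ costs at most 2. The regret is therefore at most

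$$G'+2\varepsilon n+R^{stage}+R^{list}+R^{corr}, \tag{6}$$

where

$$R^{stage}=2N_1+12\beta\sum_{t:\,s_t\ge2}\gamma_{s_t-1},\qquad R^{list}=2\sum_{s,t}b_{t,s},\qquad R^{corr}=\sum_{s,t}Z_{t,s}.$$

Since $n/(8d)<4^S\le n/(2d)$, Lemma 2 yields

$$R^{stage}\le8d\ell+24\beta d\ell\sum_{s=2}^S2^s+12\beta\gamma_Sn=O(\ell\beta\sqrt{dn}). \tag{7}$$

If $k=0$, the lists are never used and $v_s=0$. We may then take $L_t$ to consist of one optimal arm. By (2), $2b_{t,s}+Z_{t,s}\le4\varepsilon\sqrt{d\ell}$, which proves part 1 of Proposition 1. This is the guarantee of Takemura et al. (2021) for our variant.

For part 2, assume $\ell\le k\le d/m$. The query bound follows from Lemma 2. In the next two subsections we also assume $\varepsilon\le\bar\varepsilon$ and fix a stage $s$.

### 5.3 Bound of $R^{list}$

Let $a_{t,s}=\langle e_s,\phi_{t,s}(\pi_{t,s})\rangle$ if $(t,s)$ is narrow, and zero otherwise. We first show that the bias at the probing arms does not grow with $d$.

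**Lemma 5.** Outside an event of probability $e^{-\ell}$, we have $\sum_ta_{t,s}^2\le2\varepsilon^2\ell^2n$.

*Proof.* Run sequential ridge regression on the rounds of $\Psi_s$ with labels $(e_s)_\tau$. Let $y_\tau$ be its prediction in round $\tau$, so that $y_\tau=a_{\tau,s}$ when $\tau$ is a probe.

Before round $\tau$, the ridge objective equals its minimum plus $\|w-w_\tau\|^2_{V_{\tau,s}}$, where $w_\tau$ is its minimizer. Adding the new squared error raises the minimum by $((e_s)_\tau-y_\tau)^2/(1+\|x_\tau(i_\tau)\|^2_{V_{\tau,s}^{-1}})$. Summing gives the standard identity

$$\sum_{\tau\in\Psi_s}\frac{((e_s)_\tau-y_\tau)^2}{1+\|x_\tau(i_\tau)\|^2_{V_{\tau,s}^{-1}}}=\min_w\Big\{\|w\|_2^2+\sum_{\tau\in\Psi_s}\big((e_s)_\tau-w^\top x_\tau(i_\tau)\big)^2\Big\}\le\|e_s\|_2^2 .$$

At a probe the denominator is at most $5/4$. Using $y^2\le2e^2+2(e-y)^2$, we get $\sum_{\text{probes}}a_{\tau,s}^2\le5\varepsilon^2N_s$.

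The value $a_{t,s}$ is determined before the coin in line 3 is drawn. Lemma 1(i) and (2) thus give

$$p_s\sum_ta_{t,s}^2\le10\varepsilon^2N_s+2\varepsilon^2d\ell^2 .$$

Now use $N_s/p_s=\ell n$, $p_s\ge4d/n$, and $\ell\ge8$. □

The matrix $Y_s$ transfers this bound to all lists, whether queried or not.

**Lemma 6.** Outside a further event of probability $2e^{-\ell}$,

$$\sum_tb_{t,s}^2\le\varepsilon^2\ell^2n\,(48m+10d/k).$$

*Proof.* Consider a round with $s<s_t$ and drop the subscripts. We have $0\preceq M\preceq I$ and $M\preceq C$. For $i\in L_{t,s}$, put $w=\phi(i)/\gamma$. Since $C\succeq ww^\top$ and $\|w\|_2\le1$,

$$M\succeq I-(I+ww^\top)^{-1}=\frac{ww^\top}{1+\|w\|_2^2}\succeq\tfrac12ww^\top .$$

Consequently,

$$b_{t,s}^2\le2\gamma_s^2\,e_s^\top M_{t,s}e_s. \tag{8}$$

Because $L_{t,s}\subseteq I_{t,s}$, the choice of $\pi_{t,s}$ gives

$$\operatorname{tr}(\exp(Y)M)\le\operatorname{tr}(\exp(Y)C)\le m\,u^\top\exp(Y)u. \tag{9}$$

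Let $\alpha=6mq$, so that $\alpha\le6d/n\le1/4$. The increment $X=\xi_tM-\alpha uu^\top$ of $Y$ satisfies $X\preceq I$ and $X^2\preceq2\xi_tM+2\alpha^2uu^\top$. Taking the expectation over $\xi_t$,

$$\mathbb E\exp(X)\preceq I+\mathbb E[X+X^2]\preceq I+3qM-3mq\,uu^\top .$$

The Golden–Thompson inequality states that $\operatorname{tr}\exp(Y+X)\le\operatorname{tr}(\exp(Y)\exp(X))$ for symmetric matrices. Together with (9), it shows that $\operatorname{tr}\exp(Y_{t,s})$ is a supermartingale starting at $n$.

With probability at least $1-e^{-\ell}$, the final matrix therefore satisfies $Y_s\preceq(\ell+\log n)I\preceq2\ell I$. This matrix inequality may be evaluated at the random vector $e_s$. By (8) and (2), it gives

$$\sum_t\xi_tb_{t,s}^2\le12mq\sum_ta_{t,s}^2+4\varepsilon^2d\ell^2 .$$

Since $b_{t,s}$ is determined before $\xi_t$, Lemma 1(i) yields

$$q\sum_tb_{t,s}^2\le2\sum_t\xi_tb_{t,s}^2+2\varepsilon^2d\ell^2\le24mq\sum_ta_{t,s}^2+10\varepsilon^2d\ell^2 .$$

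Divide by $q=k/n$ and apply Lemma 5. □

As $m\le d/k$, the Cauchy–Schwarz inequality and a sum over stages give

$$R^{list}\le16\,\varepsilon\ell^2n\sqrt{d/k}. \tag{10}$$

### 5.4 Bound of $R^{corr}$

**Lemma 7.** Outside an event of probability $e^{-\ell}$, we have $\sum_tZ_{t,s}\le15\,\bar\varepsilon\ell n\sqrt{d/k}$.

*Proof.* The claim is trivial if $\bar\varepsilon=0$. Otherwise, let $\sigma=D_s/(\gamma_s\sqrt k)$. We have $\|e_s\|_2\le D_s$ and $\|g_{t,s}\|_2\le2\gamma_s$. Projection does not increase the distance to $e_s$, so each queried round satisfies

$$\|v_{t+1,s}-e_s\|_2^2\le\|v_{t,s}-e_s\|_2^2-2\sigma Z_{t,s}+4\sigma^2\gamma_s^2 .$$

There are at most $3k$ such rounds. Hence

$$\sum_t\xi_tZ_{t,s}\le\frac{D_s^2}{2\sigma}+6k\sigma\gamma_s^2\le7D_s\gamma_s\sqrt k .$$

The value $Z_{t,s}$ is determined before $\xi_t$, and $|Z_{t,s}|\le4D_s\gamma_s$. Lemma 1(ii) gives $\sum_t(q-\xi_t)Z_{t,s}\le8D_s\gamma_s\sqrt{k\ell}$. Add the two bounds, divide by $q$, and use $D_s\gamma_s=\bar\varepsilon\sqrt{d\ell}$. □

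Thus $R^{corr}\le15\bar\varepsilon\ell^2n\sqrt{d/k}$. Together with (6), (7), and (10), this proves part 2 of Proposition 1. The failure probabilities sum to at most $(n+6)Se^{-\ell}\le2T^2e^{-\ell}$.

### 5.5 Proof of Theorem 1

For the analysis, let each candidate continue without deactivation or a query limit. It proposes in every round and receives the reward of its proposal whenever $c_t=c$. Define

$$\mathrm{Reg}_c(t)=\sum_{\tau\le t}\big(\mu_\tau^*-\mu_\tau(i_{\tau,c})\big),$$

and let $\mathrm{Own}_c(t)$ be the same sum restricted to rounds with $c_\tau=c$.

Given the sequence $(c_t)$, the rounds assigned to $c$ form an instance that satisfies Assumptions 1 and 2. We may therefore assume all of the following for every $c$ and $t$, at a total failure probability of at most $2J(2T^2+8)e^{-\ell}\le\delta$.

- Candidate $c$ is assigned at most $2\rho_cT+\ell\le n_c$ rounds, and their shortfall is at most $2\rho_cG+2\ell$. Both bounds follow from Lemma 1(i).
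- Proposition 1 holds on these rounds.
- By Lemma 1(i),
$$\mathrm{Own}_c(t)\le2\rho_c\mathrm{Reg}_c(t)+2\ell,\qquad\rho_c\mathrm{Reg}_c(t)\le2\,\mathrm{Own}_c(t)+4\ell. \tag{11}$$
- The score after round $t$ satisfies
$$\Big|U_c-\sum_{\tau\le t}\mu_\tau^*+\mathrm{Reg}_c(t)\Big|\le\frac{2\sqrt{\rho_cT\ell}+\sqrt{2n_c\ell}}{\rho_c}\le17T\sqrt{\ell/n_c}\le R_c. \tag{12}$$

For (12), we apply Lemma 1(ii) to the sampled means with both signs, apply the sub-Gaussian maximal inequality to the noise, and use $1/\rho_c\le8T/n_c$.

The candidates make at most $3kJ\le Q$ queries in total. Hence neither limit in Algorithm 2 is exceeded, and each real candidate agrees with its continuation while it is active.

**A valid candidate exists.** Call $c$ *valid* if $\mathrm{Reg}_c(T)\le R_c$. By Proposition 1 and (11), the plain candidate of level $j$ has

$$\mathrm{Reg}_c(T)=O(\Lambda_j+\varepsilon\ell^{3/2}\sqrt d\,T).$$

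The advised candidate has $\mathrm{Reg}_c(T)=O(\Lambda_j+G)$ if $\varepsilon\le\bar\varepsilon_j$, that is, if $\varepsilon\ell^2\sqrt{d/k}\,T\le\Lambda_j$. These constants do not depend on $C_0$. For $C_0$ large enough, level $j$ thus contains a valid candidate whenever

$$\Lambda_j\ge X:=\min\big\{\varepsilon\ell^{3/2}\sqrt d\,T,\;G+\varepsilon\ell^2\sqrt{d/k}\,T\big\},$$

where the second entry is omitted if $k<\ell$.

Level $J$ is always valid, since $n_J\le49d\ell$ implies $R_J\ge2T$. Also $\Lambda_{j+1}\le\sqrt2\Lambda_j$. There is therefore a valid $c^*$ with $R_{c^*}=O(\Lambda_1+X)$.

**The race is nearly as good as $c^*$.** By (12), after each round $t$ and for every $c'$,

$$U_{c^*}+2R_{c^*}\ge\sum_{\tau\le t}\mu^*_\tau\ge U_{c'}-R_{c'}.$$

So $c^*$ stays active. If $c$ survives round $t$, its comparison with $c^*$ and (12) give $\mathrm{Reg}_c(t)\le3R_c+3R_{c^*}$. At the last round $t_c$ in which $c$ is active, we thus have

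$$\mathrm{Reg}_c(t_c)\le3R_c+3R_{c^*}+2 .$$

By (11), the rounds in which $c_t$ is active cost $O(\sum_c\rho_cR_c+R_{c^*}+\ell^2)$ in total. Here $\sum_c\rho_cR_c=O(\ell\beta\sqrt{dT})$, being a geometric sum.

Every other round follows one of at most $2J$ candidates with $R_c\le R_{c^*}$. Regrets are nonnegative, so each such candidate costs at most $\mathrm{Reg}_c(t_c)=O(R_{c^*})$. Hence

$$R(T)=O(\ell^2\beta\sqrt{dT}+\ell X).$$

Finally, $d/k\le3\ell(m+d/Q)$, which proves the theorem if $k\ge\ell$. If $k<\ell$, the same inequality gives $d\le3\ell^2(m+d/Q)$, so the first entry of $X$ already implies both claimed bounds. □

## 6 LOWER BOUNDS

Both lower bounds use the following *block instance*. Given $N\le\min\{d,T\}$, choose $N$ orthogonal subspaces of dimension $d'=\lfloor d/N\rfloor$. In each, take $K$ unit vectors whose pairwise inner products have absolute value at most

$$\kappa=2\sqrt{(\log K)/d'}.$$

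Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

Each block is offered in $T'=\lfloor T/N\rfloor$ rounds. Any remaining rounds have zero features and means. One arm per block, its *needle*, is chosen independently and uniformly. It has mean $\Delta$, and all other arms have mean zero. Taking $\theta$ to be $\Delta$ times the sum of the needles gives approximation error at most $\kappa\Delta$. Assumption 2 thus holds if $\Delta\sqrt N\le1$.

The first bound applies to any form of side information.

**Theorem 2.** Let $0\le b<\min\{d,T\}$ be an integer and let $0<\varepsilon\le1/\sqrt d$. Suppose that a learner knows $\varepsilon$ and, in place of queries, receives $b$ bits before round 1. These bits may depend arbitrarily on the instance and on the learner's random seed. There is a noiseless instance with $K=(T+1)^4$ on which

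$$\mathbb E R(T)=\Omega\Big(\varepsilon T\sqrt{d/(b+\log(2T))}\Big).$$

*Proof.* Take $N=\lceil(b+1)/\log_2(T+1)\rceil$ and $\Delta=\varepsilon/\kappa$. Then $\Delta\sqrt N\le\varepsilon\sqrt d\le1$.

Fix the seed. For each block, record the first round in which its needle is played, or "never". This record and the advice determine the entire run, and therefore every needle that is played. Each pair of a record and an advice string in which at least $N/2$ needles are played is consistent with at most $K^{N/2}$ choices of needles. The probability of playing at least $N/2$ needles is thus at most

$$2^b(T+1)^NK^{-N/2}=2^b(T+1)^{-N}\le1/2 .$$

The regret, averaged over seeds and needles, is at least $\Delta NT'/4\ge\Delta T/8$. It remains to use $d'\ge d/(2N)$ and $N\log(T+1)=O(b+\log(2T))$. □

**Theorem 3.** There is a universal constant $C$ such that the following holds for all $B\ge1$ and $T\ge CB^2d^3$. Suppose that a learner with $Q$ queries, even one that knows $\varepsilon$, guarantees

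$$\mathbb ER(T)\le B\sqrt{dT}+A\varepsilon T$$

on all instances with $K\le(T+1)^4$, lists of size at most $m$, and $G=0$. Then

$$A=\Omega\Big(\frac1B\sqrt{\frac{\min\{d,\,m+d/Q\}}{\log T}}\Big).$$

*Proof.* We prove three lower bounds on $A$.

First, take two arms with zero features whose means are $(1,0)$ or $(0,1)$, independently and uniformly in each round. Let the list be the better arm. Queries come after play, so the expected regret is $T/2$ with $\varepsilon=1$. Hence $A\ge1/4$.

Second, with singleton lists, the answers to all queries can be encoded in $b=Q\lceil4\log_2(T+1)\rceil$ bits. On a noiseless instance they are a function of the instance and the seed. If $b<d$, apply Theorem 2 with $\varepsilon=1/\sqrt d$. Its bound is $\Omega(T/\sqrt b)$, which exceeds $2B\sqrt{dT}$ for $C$ large. Therefore

$$A=\Omega\big(\sqrt{d/(Q\log T)}\big).$$

If $b\ge d$, this already follows from $A\ge1/4$.

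Third, let $m'=\min\{m,d\}$. We show that $A=\Omega(B^{-1}\sqrt{m'/\log T})$. By the first bound, we may assume $m'>1024B^2$. Use the block instance with standard Gaussian noise, the uninformative lists $L_t=[K]$, and

$$K=m',\qquad N=\lceil1024B^2d/m'\rceil,\qquad\Delta=\tfrac14\sqrt{m'/T'},\qquad\varepsilon=\kappa\Delta .$$

Here $N\le d$ and $\Delta^2N\le d^3/(8T)\le1$.

Fix a block and the needles of all other blocks. Let $\nu_i$ be the expected number of plays of arm $i$ in this block when the block has no needle. By Pinsker's inequality, if $i$ is the needle, its expected number of plays is at most $\nu_i+T'\Delta\sqrt{\nu_i}/2$. Since $\sum_i\nu_i=T'$, the average of this bound over $i$ is at most $T'/m'+T'/8\le5T'/8$.

The average regret is therefore at least

$$\tfrac38\Delta NT'\ge\tfrac1{16}\sqrt{m'NT}\ge2B\sqrt{dT}.$$

It follows that $A\varepsilon T\ge\frac3{16}\Delta NT'\ge\frac3{32}\Delta T$, so $A\ge3/(32\kappa)$. Since $d'=\Omega(m'/B^2)$, this proves the third bound.

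The theorem follows from $\min\{d,m+d/Q\}\le m'+d/Q$. □

Theorem 1 with $\delta=1/T$ gives such a guarantee with $B$ polylogarithmic in $T$. Its amplification is thus optimal up to logarithmic factors.

Demonstrations without rewards would not suffice. For $2Q\le\min\{d,T\}$, cycle through $2Q$ coordinates, offering the two signed unit vectors of each, and let the entries of $\theta$ on these coordinates be random signs divided by $\sqrt{2Q}$. At least half of the coordinates are never queried. A learner that ignores rewards then has regret $\Omega(T/\sqrt Q)$ even though $\varepsilon=0$.

## 7 EXTENSION TO REINFORCEMENT LEARNING

The barrier of Du et al. (2020) was first stated for reinforcement learning. Even with a simulator and horizon one, finding an $A\varepsilon$-optimal action can require $\exp(\Omega(d/A^2))$ calls (Lattimore et al., 2020). A simple form of our correction step avoids this cost using offline demonstrations.

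Consider a finite Markov decision process with horizon $H$, rewards in $[0,1]$, and known features $x_h(s,a)\in\mathbb R^d$. A simulator can be started at any step, state, and action. Let $\mathcal V(\pi)$ be the expected return of a possibly randomized Markov policy $\pi$, and let $\mathcal Q_h^\pi$ be its action values.

**Theorem 4.** Let $\varepsilon\in(0,1]$ be known. Suppose that for every such $\pi$ and every $h$, some $\theta$ satisfies $|\mathcal Q_h^\pi(s,a)-\theta^\top x_h(s,a)|\le\varepsilon$ for all $(s,a)$. Given $kH$ independent state–action trajectories of any Markov policy $\pi^E$, and $O(d^2H^4/\varepsilon^2)$ simulator steps, one can compute a policy $\pi$ with

$$\mathbb E\big[\mathcal V(\pi^E)-\mathcal V(\pi)\big]\le H\varepsilon\big(2+\sqrt{8d/k}\big).$$

*Proof.* Reserve $k$ trajectories for each step, and construct $\pi_H,\dots,\pi_1$ backwards, as in Bagnell et al. (2003). At step $h$, the function $\mathcal Q_h^\pi$ is already fixed. Let $\theta$ be its linear approximation, and work in the span of the features.

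By the theorem of Kiefer and Wolfowitz (1960), there is a distribution $\rho$ on at most $d(d+1)/2$ state–action pairs whose second-moment matrix $\Sigma$ satisfies $\|x_h(s,a)\|^2_{\Sigma^{-1}}\le d$ for all $(s,a)$. At each support point $z$, average $\lceil H^2/\varepsilon^2\rceil$ rollouts to obtain $y_z$. Let $\theta_1$ be the $\rho$-weighted least-squares fit. This fit is an orthogonal projection in $L^2(\rho)$, so

$$\mathbb E\|\theta_1-\theta\|_\Sigma^2\le\sum_z\rho(z)\,\mathbb E\big(y_z-\theta^\top x_h(z)\big)^2\le2\varepsilon^2 .$$

Let $(s_j,a_j)$, $j\in[k]$, be the step-$h$ pairs of the reserved trajectories. Let $\pi^{(j)}$ be greedy for $\theta_j$, and put $\sigma=\varepsilon/\sqrt{2dk}$. Define

$$g_j=x_h(s_j,a_j)-x_h(s_j,\pi^{(j)}(s_j)),\qquad\theta_{j+1}=\theta_j+\sigma\Sigma^{-1}g_j .$$

Since $\theta_j^\top g_j\le0$,

$$\|\theta_{j+1}-\theta\|_\Sigma^2\le\|\theta_j-\theta\|_\Sigma^2-2\sigma\theta^\top g_j+4d\sigma^2 .$$

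Summing gives $\frac1k\mathbb E\sum_j\theta^\top g_j\le\varepsilon\sqrt{8d/k}$.

Let $\pi_h$ be the uniform mixture of the $\pi^{(j)}$. Each $(s_j,a_j)$ is independent of $(\theta,\theta_j)$. Hence, for a fresh step-$h$ pair $(s,a)$ of $\pi^E$ and $a'\sim\pi_h(s)$,

$$\mathbb E\big[\mathcal Q_h^\pi(s,a)-\mathcal Q_h^\pi(s,a')\big]\le2\varepsilon+\varepsilon\sqrt{8d/k}.$$

By the performance difference identity (Kakade and Langford, 2002), the left-hand sides sum over $h$ to $\mathbb E[\mathcal V(\pi^E)-\mathcal V(\pi)]$. □

In particular, $dH$ trajectories of an optimal policy give expected error below $5H\varepsilon$, however small $\varepsilon$ is.

## 8 CONCLUSION

For oblivious MLCB instances and long horizons, $Q$ lists of size at most $m$ that contain an optimal arm reduce the amplification to $\tilde\Theta(\sqrt{\min\{d,m+d/Q\}})$ while preserving the $\tilde O(\sqrt{dT\log K})$ statistical term. The algorithm needs to know neither the approximation error nor the quality of the lists. The improvement relies on the additional feedback, since the $\sqrt d$ barrier stands without it.

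Our analysis does not cover arms or lists chosen in response to the learner, and the algorithm stores matrices whose order grows with $T$. Removing these restrictions, and extending Theorem 4 to learning without a simulator, remain open.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Allen-Zhu, Z., Li, Y., Singh, A., and Wang, Y. (2017). Near-optimal design of experiments via regret minimization. *ICML*.

Amortila, P., Cao, T., and Krishnamurthy, A. (2024). Mitigating covariate shift in misspecified regression with applications to reinforcement learning. *COLT*.

Amortila, P., Jiang, N., Madeka, D., and Foster, D. P. (2022). A few expert queries suffices for sample-efficient RL with resets and linear value approximation. *NeurIPS*.

Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 3:397–422.

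Bagnell, J. A., Kakade, S., Ng, A. Y., and Schneider, J. (2003). Policy search by dynamic programming. *NeurIPS*.

Bärmann, A., Pokutta, S., and Schneider, O. (2017). Emulating the expert: Inverse optimization through online learning. *ICML*.

Cesa-Bianchi, N., Lugosi, G., and Stoltz, G. (2005). Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 51(6):2152–2162.

Chu, W., Li, L., Reyzin, L., and Schapire, R. (2011). Contextual bandits with linear payoff functions. *AISTATS*.

Cutkosky, A., Dann, C., Das, A., and Zhang, Q. (2022). Leveraging initial hints for free in stochastic linear bandits. *ALT*.

Dong, J. and Yang, L. F. (2023). Does sparsity help in learning misspecified linear bandits? *ICML*.

Du, S. S., Kakade, S. M., Wang, R., and Yang, L. F. (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.

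Foster, D. J., Gentile, C., Mohri, M., and Zimmert, J. (2020). Adapting to misspecification in contextual bandits. *NeurIPS*.

Foster, D. J. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.

Hao, B., Jain, R., Lattimore, T., Van Roy, B., and Wen, Z. (2023). Leveraging demonstrations to improve online learning: Quality matters. *ICML*.

Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366.

Lattimore, T., Szepesvári, C., and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.

Lykouris, T., Mirrokni, V., and Paes Leme, R. (2018). Stochastic bandits robust to adversarial corruptions. *STOC*.

Maran, D. and Szepesvári, C. (2026). Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967.

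Ratliff, N. D., Bagnell, J. A., and Zinkevich, M. A. (2006). Maximum margin planning. *ICML*.

Shivaswamy, P. and Joachims, T. (2012). Online structured prediction via coactive learning. *ICML*.

Takemura, K., Ito, S., Hatano, D., Sumita, H., Fukunaga, T., Kakimura, N., and Kawarabayashi, K. (2021). A parameter-free algorithm for misspecified linear contextual bandits. *AISTATS*.

Tsuda, K., Rätsch, G., and Warmuth, M. K. (2005). Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*, 6:995–1018.

Vial, D., Parulekar, A., Shakkottai, S., and Srikant, R. (2022). Improved algorithms for misspecified linear Markov decision processes. *AISTATS*.

Wei, C.-Y., Dann, C., and Zimmert, J. (2022). A model selection approach for corruption robust reinforcement learning. *ALT*.
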